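\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ch}{\widehat{C^\uparrow}}
\newcommand{\dC}{\widehat{\partial_1 C}}

\title{A short proof of the limit theorem for rearranged copula estimators under independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

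\begin{document}
\maketitle

\begin{abstract}
Estimating a rearranged copula under independence means rearranging pure noise. Dette, Kroll and Volgushev recently obtained a functional central limit theorem in this situation, using strong approximations and weighted quantile processes. We give a short proof which needs neither. Sorting the sample by its first coordinate produces independent blocks, and a variational formula reduces the integrated rearrangement to an average of Lipschitz functions of these blocks. The admissible number of cells grows from $o(n^{1/4}(\log n)^{-3/2})$ to $o(n^{1/2})$, which is best possible. We also correct a sign in the covariance of the limit, and derive the companion result for histograms without strong approximation.
\end{abstract}

\section{Introduction}

Monotone rearrangement makes an estimator monotone by sorting its values. Its asymptotic effect is well understood for strictly monotone targets \citep{CFG,AF}. \citet{SDS} applied it to the partial derivative $u\mapsto\partial_1C(u,v)$ of a copula. Integrating the result gives the rearranged copula $C^\uparrow$, from which they built dependence measures that characterize both independence and functional dependence. Convergence rates for estimators of these measures are due to \citet{AW}.

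Under independence the function to be rearranged is constant. The limit theory for this case was developed by \citet{DKV}. Their Theorem~2 states that an estimator of $C^\uparrow$ based on $n$ observations and $N$ cells has, after a deterministic centering, a Gaussian limit in $\ell^\infty([0,1]^2)$, provided that $N\to\infty$ and $N(\log n)^{3/2}=o(n^{1/4})$. Their proof, the only one we know of, passes to Brownian bridges by an almost sure expansion of the empirical copula process and a bivariate strong approximation. It then linearizes a family of quantile processes and integrates the result. Since these processes blow up near the boundary, the argument requires truncation, Hungarian constructions, and weighted Bahadur--Kiefer and chaining estimates, which are spread over ten lemmas.

In this paper we prove the theorem without linearizing any quantile. There are two ingredients. First, the empirical copula cuts the sample at order statistics of the first coordinate, so its increments come from blocks of observations which are \emph{exactly} independent, evaluated at one common random argument. No coupling is needed. Second, an integrated rearrangement is a minimum of averages of the functions $x\mapsto ct+(x-c)_+$. These are Lipschitz with constant one, so a single unweighted moment bound gives tightness up to the boundary. Apart from the central limit theorem and Donsker's theorem, we use three classical tools, stated in Appendix~\ref{sec:app}: Rosenthal's inequality, the Kolmogorov--Chentsov criterion and the Berry--Esseen bound in $L^1$.

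The proof works for all $N\to\infty$ with $N=o(\sqrt n)$, and the conclusion fails for every other sequence $N\to\infty$. It also shows that one cross-covariance in \citet{DKV} is printed with the wrong sign. We prove the corrected statement; Remark~\ref{rem:sign} explains why the printed one cannot hold.

Both ingredients have a history. Ordering one coordinate by the other is the device of induced order statistics \citep{Bha}. The variational formula is familiar from risk theory \citep{RU,OR}, and linearizing an empirical minimum at the population minimizer is standard in stochastic programming \citep{Sha}. For a single distribution, limit theorems for integrated quantiles go back to \citet{Goldie}; see also \citet{WZ}. Closest to our argument is the work of \citet{BK}, who treat one fixed distribution by convex conjugacy, using essentially the functions $h_c$ of our appendix, indexed by the compactified line. Here we face a triangular array and a continuum of distributions which degenerate at both ends. Uniform linearization of a minimum can fail under such degeneracy \citep[Example~D]{FGP}, so we prove it directly.

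Section~\ref{sec:rearr} records the facts about rearrangements that we need. Section~\ref{sec:dens}, which is not used later, treats the histogram result of \citet{DKV}. The main theorem is stated in Section~\ref{sec:cop} and proved in Section~\ref{sec:proof}, with two lemmas verified in Appendix~\ref{sec:app}.

\section{Monotone rearrangements and their integrals}
\label{sec:rearr}

Let $\lambda$ be Lebesgue measure. For a bounded Borel function $f$ on $[0,1]$ put
\[
\Rc f(t)=\inf\{y\in\R:\lambda(f>y)\le t\},\qquad S_tf=\int_0^t\Rc f(u)\dd u .
\]
The function $\Rc f$ is non-increasing and has the same distribution as $f$ under $\lambda$. The operator $\Rc$ preserves order and commutes with the addition of constants, so it is a contraction in the supremum norm. We identify a vector $x\in\R^N$ with the step function equal to $x_k$ on $[(k-1)/N,k/N)$.

The variational formula mentioned above is
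\begin{equation}\label{eq:var}
S_tf=\min_{c\in\R}\Big\{ct+\int_0^1(f(u)-c)_+\dd u\Big\},\qquad 0<t<1 .
\end{equation}
Indeed, $\int_0^t(\Rc f-c)\le\int_0^1(\Rc f-c)_+=\int_0^1(f-c)_+$, with equality for $c=\Rc f(t)$. Together with $S_0f=0$ and $S_1f=\int_0^1f$, this gives, for all $t\in[0,1]$, $a\in\R$ and $b>0$,
\begin{equation}\label{eq:contr}
|S_tf-S_tg|\le\int_0^1|f(u)-g(u)|\dd u,\qquad S_t(a+bf)=at+bS_tf .
\end{equation}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_a$ and $\Phi_a$ for those of $\mathcal N(0,a)$. The Gaussian counterparts of $\Rc f$ and $S_tf$ are
\[
z(t)=\Phi^{-1}(1-t),\qquad \psi(t)=\int_0^tz(u)\dd u=\varphi(z(t)).
\]
Note that $\psi''=-1/\varphi(z)\le-2$ on $(0,1)$. The symbol $\weak$ stands for weak convergence with respect to the supremum norm.

\section{Rearranged histogram estimators}
\label{sec:dens}

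Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Divide $[0,1]$ into $N$ cells of equal length, and let $K_j$ count the points $U_1,\dots,U_n$ in the $j$th cell. The histogram $\hat f_{n,N}$ equals $NK_j/n$ on that cell.

\begin{theorem}\label{thm:dens}
If $N\to\infty$ and $N=o(\sqrt n/\log n)$, then for every $\eps\in(0,1/2)$
\[
\sqrt n\Big(\Rc\hat f_{n,N}(u)-1-\sqrt{N/n}\,z(u)\Big)\weak\frac{\mathbb B(1-u)}{\varphi(z(u))}-\xi\qquad\text{in }\ell^\infty[\eps,1-\eps],
\]
where the Brownian bridge $\mathbb B$ and $\xi\sim\mathcal N(0,1)$ are jointly Gaussian with $\E[\mathbb B(u)\xi]=-\E[\xi\one\{\xi\le\Phi^{-1}(u)\}]$.
\end{theorem}

This is Theorem~1 of \citet{DKV}, with the sign of the covariance corrected and with the factor $\sqrt{N/n}$ from their proof in place of the misprinted $N/n$.

\begin{proof}
We Poissonize. Let $\nu$ be Poisson with mean $n$ and independent of the $U_i$, and let $P_j$ be the cell counts of $U_1,\dots,U_\nu$. The variables $T_j=\sqrt{N/n}\,(P_j-n/N)$ are i.i.d.\ standardized Poisson variables. On the $j$th cell,
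\[
\sqrt n(\hat f_{n,N}-1)=\sqrt N(T_j-\overline T)-Nr_j/\sqrt n,\qquad r_j=P_j-K_j-(\nu-n)/N .
\]
Given $\nu$, the variable $r_j$ is, up to sign, centered binomial with parameters $|\nu-n|$ and $1/N$. If $|\nu-n|\le a\sqrt n$, Bernstein's inequality bounds $\P(\max_j|r_j|>\eta\sqrt n/N\mid\nu)$ by $2N\exp(-c\sqrt n/N)\to0$, where $c=c(a,\eta)>0$. As $\Rc$ is a contraction, it suffices to study $\sqrt N(\Rc T-z-\overline T)$.

We may take $T_j=g_n(\xi_j)$, where the $\xi_j$ are i.i.d.\ standard normal, $g_n=F_T^{-1}\circ\Phi$, and $F_T$ is the distribution function of $T_1$. The Berry--Esseen theorem gives $\|F_T-\Phi\|_\infty=O(\sqrt{N/n})=o(N^{-1/2})$. Hence $g_n(x)=x+o(N^{-1/2})$ uniformly on compact sets. Since $\E g_n(\xi_1)^2=\E\xi_1^2$, the centered variables $g_n(\xi_1)-\xi_1$ also tend to zero in $L^2$, so $\overline T=N^{-1}\sum_j\xi_j+o_\P(N^{-1/2})$. Moreover $\Rc T=g_n\circ\Rc(\xi_1,\dots,\xi_N)$, because $g_n$ is non-decreasing. The usual linearization of normal sample quantiles \citep[Theorem~20.8 and Lemma~21.4]{vdV} now yields, uniformly on $[\eps,1-\eps]$,
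\[
\sqrt N\big(\Rc T(u)-z(u)-\overline T\big)=\frac1{\sqrt N}\sum_{j=1}^N\Big\{\frac{\one\{\xi_j>z(u)\}-u}{\varphi(z(u))}-\xi_j\Big\}+o_\P(1).
\]
The claim follows from Donsker's theorem and the multivariate central limit theorem.
\end{proof}

\section{Rearranged copulas and their estimators}
\label{sec:cop}

The rearrangement of a copula $C$ is $C^\uparrow(t,v)=S_t[\partial_1C(\cdot,v)]$. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a vector $(X,Y)$ with copula $C$. With the convention $X_{(0)}=Y_{(0)}=-\infty$ for the order statistics, the empirical copula is
\[
C_n(u,v)=\frac1n\sum_{i=1}^n\one\{X_i\le X_{(\lceil un\rceil)},\,Y_i\le Y_{(\lceil vn\rceil)}\}.
\]
Given $N=N(n)$, let $\dC(\cdot,v)$ be the step function with values $N\{C_n(k/N,v)-C_n((k-1)/N,v)\}$, $k=1,\dots,N$. Let $C_n^\#$ be the bilinear interpolation of $C_n$ on the grid with mesh $1/N$ in the first argument and $1/N_2$ in the second. The two estimators studied by \citet{DKV} are
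\[
\Ch(t,v)=S_t\big[\dC(\cdot,v)\big],\qquad \widehat{C^{\#\uparrow}}(t,v)=S_t\big[\partial_1C_n^\#(\cdot,v)\big].
\]

\subsection{Weak convergence under independence}

Put $\sigma(v)=\sqrt{v(1-v)}$ and $q(u,v)=\sigma(v)z(u)=\Phi^{-1}_{v(1-v)}(1-u)$, with $q(u,v)=0$ for $v\in\{0,1\}$. The process of interest is
\[
L_n(t,v)=\sqrt n\Big(\Ch(t,v)-tv-\sqrt{\frac Nn}\int_0^t\Phi^{-1}_{v(1-v)}(1-u)\dd u\Big),
\]
in which the integral equals $\sigma(v)\psi(t)$.

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be independent with continuous distribution functions. If $N\to\infty$ and $N=o(\sqrt n)$, then $L_n\weak L$ in $\ell^\infty([0,1]^2)$, where $L$ is a continuous version of
\[
(t,v)\mapsto\int_0^tH(u,v)\dd u,\qquad H(u,v)=\frac{G(1-u,v)}{\varphi_{v(1-v)}\big(\Phi^{-1}_{v(1-v)}(1-u)\big)}-G_1(v).
\]
Here $(G,G_1)$ is centered Gaussian, $G_1$ is a standard Brownian bridge and, in terms of a standard Brownian bridge $B$,
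\begin{align}
\Cov\big(G(u,v),G(s,w)\big)&=\Cov\big(\one\{B(v)\le\Phi^{-1}_{v(1-v)}(u)\},\one\{B(w)\le\Phi^{-1}_{w(1-w)}(s)\}\big),\label{eq:cov1}\\
\Cov\big(G(u,v),G_1(w)\big)&=-\E\big[B(w)\one\{B(v)\le\Phi^{-1}_{v(1-v)}(u)\}\big].\label{eq:cov2}
\end{align}
\end{theorem}

We set $H(u,v)=0$ for $v\in\{0,1\}$. The integral of $H$ converges absolutely in $L^2$, because the first term of $H$ has $L^2$-norm $\sigma(v)\sqrt{u(1-u)}/\varphi(z(u))$, whose integral is $\sigma(v)\int_\R\sqrt{\Phi(1-\Phi)}<\infty$. We shall repeatedly use that, almost surely,
\begin{equation}\label{eq:edge}
\Ch(t,v)\le\Ch(1,v)=\lceil vn\rceil/n,\qquad\text{and so}\qquad 0\le L_n(1,v)\le n^{-1/2}.
\end{equation}

\begin{remark}[The sign]\label{rem:sign}
Equation (4.4) of \citet{DKV} is \eqref{eq:cov2} without the minus sign. With that choice, \eqref{eq:zeta} below shows that $\int_0^1H(u,v)\dd u$ has the variance of $-2B(v)$, whereas \eqref{eq:edge} forces the limit to vanish at $t=1$. The sign is lost between their Lemma~7, where the uniform quantile process is approximated by minus the empirical process, and their Lemma~10. Up to this correction, Theorem~\ref{thm:main} is their Theorem~2 under a weaker assumption on $N$.
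\end{remark}

\begin{remark}[The condition $N=o(\sqrt n)$ is necessary]
Suppose that $N\ge b\sqrt n$ along a subsequence, with $b>0$, and put $v_n=b/(4\sqrt n)$. Along this subsequence \eqref{eq:edge} gives
\[
L_n(1/2,v_n)\le\sqrt n\Big(\frac{v_n}2+\frac1n\Big)-\frac{\sqrt N\sigma(v_n)}{\sqrt{2\pi}}\le b\Big(\frac18-\frac1{2\sqrt{2\pi}}\Big)+o(1),
\]
and the constant on the right is negative. But $L_n\weak L$ would imply $L_n(1/2,v_n)\to L(1/2,0)=0$ in probability.
\end{remark}

\subsection{The checkerboard estimator}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, its conclusion also holds for $\widehat{C^{\#\uparrow}}$, provided that $N_2/\sqrt n\to\infty$.
\end{corollary}

\begin{proof}
For $j/N_2\le v\le(j+1)/N_2$, both $\partial_1C_n^\#(\cdot,v)$ and $\dC(\cdot,v)$ lie between $\dC(\cdot,j/N_2)$ and $\dC(\cdot,(j+1)/N_2)$. The integrals of these two bounds differ by at most $1/N_2+1/n$. Thus $\|\widehat{C^{\#\uparrow}}-\Ch\|_\infty\le1/N_2+1/n$ by \eqref{eq:contr}.
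\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Let $m=\lfloor n/N\rfloor$. The assumption $N=o(\sqrt n)$ gives
\[
1/m=o(n^{-1/2}),\qquad N/m\to0,\qquad Nm/n\to1 .
\]
All remainder terms below are uniform in $(t,v)\in[0,1]^2$.

\paragraph{Step 1: Independent blocks.}
Relabel the pairs so that $X_1<\dots<X_n$, and put $V_i=F_Y(Y_i)$, where $F_Y$ is the distribution function of $Y$. The sorting permutation is independent of the $Y$-sample, so $V_1,\dots,V_n$ are i.i.d.\ uniform. Let $\Gamma$ be their empirical distribution function, and write $\hat v=V_{(\lceil vn\rceil)}$, with $V_{(0)}=0$. By the definition of the estimator, almost surely $\Ch(t,v)=S_tx(\hat v)$, where $x(w)\in\R^N$ has coordinates
\[
x_k(w)=\frac Nn\sum_{i\in J_k}\one\{V_i\le w\},\qquad J_k=\{i:\lceil(k-1)n/N\rceil<i\le\lceil kn/N\rceil\}.
\]
Each block $J_k$ has $m$ or $m+1$ elements. Let $\Gamma_k$ be the empirical distribution function of the first $m$ of the $V_i$ with $i\in J_k$, so that $|x_k-\Gamma_k|\le N/n$. Let $Z_k$ be the linear interpolation of
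\[
\alpha_k(w)=\sqrt m\,(\Gamma_k(w)-w)
\]
on the grid $\{0,1/m,\dots,1\}$. The processes $Z_1,\dots,Z_N$ are i.i.d., continuous, and zero at $0$ and $1$. With $Z=(Z_1,\dots,Z_N)$, define
\[
A_n(t,v)=\sqrt N\big\{S_tZ(v)-\sigma(v)\psi(t)\big\}.
\]

Round $\hat v$ up to the grid point $\tau=\tau(v)=\lceil m\hat v\rceil/m$. By Donsker's theorem, the process $\sqrt n(\Gamma(w)-w)$ is bounded in probability and asymptotically equicontinuous. Since $|\Gamma(\hat v)-v|\le1/n$ and $0\le\tau-\hat v\le1/m$, it follows that
\[
\tau-v=O_\P(n^{-1/2}),\qquad \frac1N\sum_{k=1}^N|x_k(\tau)-x_k(\hat v)|=\Gamma(\tau)-\Gamma(\hat v)=o_\P(n^{-1/2}).
\]
By \eqref{eq:contr} we may therefore replace $x_k(\hat v)$ by $\Gamma_k(\tau)=\tau+m^{-1/2}Z_k(\tau)$, and obtain
\[
\Ch(t,v)=t\tau+m^{-1/2}\sigma(\tau)\psi(t)+(Nm)^{-1/2}A_n(t,\tau)+o_\P(n^{-1/2}).
\]
From $|\sigma(\tau)-\sigma(v)|\le|\tau-v|^{1/2}$ we get
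\[
m^{-1/2}\sigma(\tau)-\sqrt{N/n}\,\sigma(v)=O_\P(m^{-1/2}n^{-1/4}+m^{-3/2})=o_\P(n^{-1/2}).
\]
Hence $L_n(t,v)=t\sqrt n(\tau-v)+\sqrt{n/(Nm)}\,A_n(t,\tau)+o_\P(1)$. We remove the first term by subtracting $tL_n(1,v)$, which is negligible by \eqref{eq:edge}:
\begin{equation}\label{eq:red}
L_n(t,v)=\sqrt{n/(Nm)}\,\big\{A_n(t,\tau)-tA_n(1,\tau)\big\}+o_\P(1).
\end{equation}

\paragraph{Step 2: Linearization.}
We show that $A_n$ is uniformly close to the normalized i.i.d.\ sum
\[
W_n(t,v)=\frac1{\sqrt N}\sum_{k=1}^N\Big\{\big(Z_k(v)-q(t,v)\big)_+-\E\big(Z_k(v)-q(t,v)\big)_+\Big\},\qquad t,v\in(0,1).
\]
By Lemma~\ref{lem:clt}, the processes $W_n$ extend to a tight sequence in $C([0,1]^2)$ and vanish for $v\in\{0,1\}$.

Fix $t,v\in(0,1)$. Apply \eqref{eq:var} to $Z(v)$, and parametrize $c\in\R$ as $c=q(s,v)$ with $s\in(0,1)$:
\[
S_tZ(v)=\min_{0<s<1}\Big\{tq(s,v)+\E\big(Z_1(v)-q(s,v)\big)_++N^{-1/2}W_n(s,v)\Big\}.
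\]
By Lemma~\ref{lem:block}(c), the expectation is within $2m^{-1/2}$ of
\[
\E\big(B(v)-q(s,v)\big)_+=\sigma(v)\int_0^s\{z(u)-z(s)\}\dd u=\sigma(v)\{\psi(s)-sz(s)\}.
\]
Therefore
\begin{equation}\label{eq:inf}
\Big|A_n(t,v)-\inf_{0<s<1}\big\{W_n(s,v)+\sqrt N\sigma(v)D(s,t)\big\}\Big|\le2\sqrt{N/m},
\end{equation}
where $D(s,t)=\psi(s)+(t-s)\psi'(s)-\psi(t)$. We have $D(t,t)=0$, and $D(s,t)\ge(t-s)^2$ because $\psi''\le-2$.

The choice $s=t$ shows that the infimum in \eqref{eq:inf} is at most $W_n(t,v)$. For a lower bound, fix $\delta\in(0,1/2)$ and let $\omega_n$ be the modulus of continuity of $W_n$. By tightness, the event $2\|W_n\|_\infty\le\sqrt N\sigma(\delta)\delta^2$ has probability tending to one. On this event,
\[
W_n(s,v)+\sqrt N\sigma(v)D(s,t)\ge W_n(t,v)-2\omega_n(\delta)\qquad\text{for all }s,t,v\in(0,1),
\]
as one sees from three cases.
\begin{itemize}
\item If $|s-t|\le\delta$, then $|W_n(s,v)-W_n(t,v)|\le\omega_n(\delta)$.
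\item If $v\notin[\delta,1-\delta]$, then $|W_n(\cdot,v)|\le\omega_n(\delta)$, since $W_n(\cdot,0)=W_n(\cdot,1)=0$.
\item Otherwise, $\sqrt N\sigma(v)D(s,t)\ge\sqrt N\sigma(\delta)\delta^2\ge2\|W_n\|_\infty$.
\end{itemize}
On the same event we thus have $|A_n-W_n|\le2\omega_n(\delta)+2\sqrt{N/m}$ on the open square, and by continuity on the closed one. Letting $n\to\infty$ and then $\delta\to0$, tightness yields $\|A_n-W_n\|_\infty=o_\P(1)$.

\paragraph{Step 3: Conclusion.}
We may now replace $A_n$ by $W_n$ in \eqref{eq:red}. Since $(W_n)$ is tight in $C([0,1]^2)$, $\tau-v=o_\P(1)$ and $Nm/n\to1$, we arrive at
\[
L_n(t,v)=W_n(t,v)-tW_n(1,v)+o_\P(1).
\]
By Lemma~\ref{lem:clt} the right-hand side converges weakly to $L$. \hfill$\Box$

\appendix
\section{Appendix: two auxiliary lemmas and their proofs}
\label{sec:app}

The notation is that of Section~\ref{sec:proof}. We write $\|\cdot\|_p$ for the $L^p(\P)$-norm and $\lesssim$ for an inequality up to a universal constant. In the first two of the following classical results, $\eta_1,\dots,\eta_r$ are i.i.d.\ and centered with variance $s^2>0$, and $\Sigma=r^{-1/2}\sum_{i=1}^r\eta_i$.
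\begin{itemize}
\item[(R)] For $p>2$ we have $\E|\Sigma|^p\le K_p(s^p+r^{1-p/2}\E|\eta_1|^p)\le2K_p\E|\eta_1|^p$, where $K_p$ depends only on $p$ \citep[Theorem~3]{Ros}.
\item[(B)] $\int_\R|\P(\Sigma\le y)-\Phi(y/s)|\dd y\le\E|\eta_1|^3/(s^2\sqrt r)$. This bound goes back to Esseen; the constant is from \citet{Goldstein}.
\item[(K)] Continuous processes $M_n$ on a compact rectangle in $\R^2$ are tight in the supremum norm if they vanish at a fixed point and $\E|M_n(a)-M_n(b)|^6\lesssim|a-b|^3$ for all $a,b,n$ \citep[Corollary~16.9]{Kal}.
\end{itemize}

\begin{lemma}\label{lem:block}
For all $v,w\in[0,1]$ and $c\in\R$ the following hold.
\begin{itemize}
\item[(a)] $\|Z_1(v)-Z_1(w)\|_{12}\lesssim|v-w|^{1/2}$. In particular, $\|Z_1(v)\|_{12}\lesssim1$.
\item[(b)] The finite-dimensional distributions of $Z_1$ converge to those of $B$.
\item[(c)] $|\E(Z_1(v)-c)_+-\E(B(v)-c)_+|\le2m^{-1/2}$.
\end{itemize}
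\end{lemma}

\begin{proof}
The increment $\alpha_1(v)-\alpha_1(w)$ is a normalized sum of $m$ i.i.d.\ centered variables which are bounded by one and have variance at most $|v-w|$. For distinct grid points $|v-w|\ge1/m$, so (R) bounds its twelfth moment by a multiple of $|v-w|^6+m^{-5}|v-w|\le2|v-w|^6$. For $v,w$ in the same grid interval, linearity then gives $\|Z_1(v)-Z_1(w)\|_{12}\lesssim m^{1/2}|v-w|\le|v-w|^{1/2}$. Any increment is a sum of at most three increments of these two kinds, which proves (a).

Next, $Z_1(v)$ is a convex combination of values $\alpha_1(w)$ with $|v-w|\le1/m$, so $\|Z_1(v)-\alpha_1(v)\|_2\le m^{-1/2}$. Hence (b) follows from the multivariate central limit theorem for $\alpha_1$. For (c), we may assume $0<v<1$ and replace $Z_1(v)$ by $\alpha_1(v)$ at the cost of $m^{-1/2}$. Now write $\E(\alpha_1(v)-c)_+=\int_c^\infty\P(\alpha_1(v)>y)\dd y$, and likewise for $B(v)$. By (B) with $\eta_i=\one\{V_i\le v\}-v$, for which $\E|\eta_1|^3\le s^2$, the two integrals differ by at most $m^{-1/2}$.
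\end{proof}

\begin{lemma}\label{lem:clt}
The processes $W_n$ have continuous extensions to $[0,1]^2$ which vanish for $v\in\{0,1\}$. These converge weakly in $C([0,1]^2)$ to a centered Gaussian process $W$, and $W(t,v)-tW(1,v)$ has the same finite-dimensional distributions as $\int_0^tH(u,v)\dd u$.
\end{lemma}

\begin{proof}
For $c\in[-\infty,\infty]$ define
\[
h_c(x)=\int_c^\infty\big(\one\{x>y\}-\one\{0>y\}\big)\dd y,\qquad
M_n(c,v)=\frac1{\sqrt N}\sum_{k=1}^N\big\{h_c(Z_k(v))-\E h_c(Z_k(v))\big\}.
\]
For finite $c$ we have $h_c(x)=(x-c)_+-(-c)_+$, so that $W_n(t,v)=M_n(q(t,v),v)$. Also $h_{-\infty}(x)=x$ and $h_c(0)=0$. The integrand defining $h_c(x)$ vanishes for $|y|>|x|$, so its absolute value is at most $(1+x^2)/(1+y^2)$. Consequently,
\[
|h_c(x)-h_{c'}(x')|\le|x-x'|+(1+x^2)\,|\arctan c-\arctan c'| .
\]
Together with Lemma~\ref{lem:block}(a) and (R), this shows that $M_n$ is continuous on $[-\infty,\infty]\times[0,1]$ and that
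\[
\E|M_n(c,v)-M_n(c',v')|^6\lesssim|v-v'|^3+|\arctan c-\arctan c'|^6 .
\]
Moreover $M_n(\cdot,0)=M_n(\cdot,1)=0$. By (K), applied in the coordinates $(\arctan c,v)$, the sequence $(M_n)$ is tight. Since $|h_c(x)|\le|x|$, the summands have bounded twelfth moments, and by Lemma~\ref{lem:block}(b) their covariances converge to those of the variables $h_c(B(v))$. Lyapunov's central limit theorem now gives $M_n\weak M$, where $M$ is continuous and centered Gaussian with these covariances.

Let $f$ be continuous on $[-\infty,\infty]\times[0,1]$ with $f(\cdot,0)=f(\cdot,1)=0$. Then $(t,v)\mapsto f(q(t,v),v)$ is continuous on $[0,1]^2$. Indeed, $q$ is continuous into $[-\infty,\infty]$ where $0<v<1$, and $\sup_c|f(c,v)|\to0$ as $v\to0$ or $v\to1$. This substitution is linear in $f$ and does not increase the supremum norm. Applied to $M_n$ it provides the extension of $W_n$, and the continuous mapping theorem gives $W_n\weak W$ with $W(t,v)=M(q(t,v),v)$.

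It remains to identify the limit for $0<v<1$. The process $W$ has the covariances of $\zeta(t,v)=h_{q(t,v)}(B(v))-\E h_{q(t,v)}(B(v))$. Here $\zeta(1,v)=B(v)$, and the substitution $y=q(u,v)$ gives
\begin{equation}\label{eq:zeta}
\zeta(t,v)=\int_{q(t,v)}^\infty\big(\one\{B(v)>y\}-\P(B(v)>y)\big)\dd y
=\int_0^t\frac{\one\{B(v)>q(u,v)\}-u}{\varphi_{v(1-v)}(q(u,v))}\dd u .
\end{equation}
Equations \eqref{eq:cov1} and \eqref{eq:cov2} say precisely that the family $\big(G(1-u,v),G_1(w)\big)$ has the covariances of $\big(\one\{B(v)>q(u,v)\}-u,\,B(w)\big)$. By Fubini's theorem, $\int_0^tH(u,v)\dd u$ therefore has the covariances of $\zeta(t,v)-t\zeta(1,v)$, which are those of $W(t,v)-tW(1,v)$. The first and the last of these processes are centered Gaussian, so their finite-dimensional distributions agree.
\end{proof}

\end{document}
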